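\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of the Capacity Theorem for $K$-User Interference Channels with Mixed Strong-Very Strong Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abhinav and Rajan \cite{AbR} found the capacity region of the $K$-user Discrete Memoryless Interference Channel (DMIC) in which every receiver has one strong interferer and $(K-2)$ very strong interferers. Their proof relies on a multi-letter lemma of Costa and El Gamal, successive decoding, and the coding theorem for the Multiple Access Channel (MAC). We give a short proof of the full theorem that assumes neither that lemma nor any coding theorem. The converse exchanges one output symbol at a time and needs only the strong condition. Achievability is a single union bound over $K$ threshold tests per receiver and needs only the very strong condition. The same argument covers the Gaussian Interference Channel (GIC) under the corresponding conditions on its gains.
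\end{abstract}

\section{INTRODUCTION}
Several of the known capacity regions of interference channels belong to regimes in which the interference can be decoded. For the 2-user GIC, very strong interference was settled in \cite{Car} and strong interference in \cite{Sato,HaK}. The 2-user DMIC with strong interference was settled in \cite{CoE}, where the main step is an induction that lifts a single-letter inequality to blocks.

For more users, the mixed strong-very strong regime was introduced in \cite{ChS} for the 3-user GIC. Other strong interference regimes for $K$ users were found in \cite{Far}. That paper also gives a simpler proof of the lemma of \cite{CoE}: it first establishes a conditional form of the hypothesis, then expands two block informations and cancels the cross terms by the Csisz\'ar--K\"orner sum identity.

Our subject is the main result of \cite{AbR} (Theorem 3 there), the capacity region of the $K$-user DMIC in the mixed regime. Its converse invokes the lemma of \cite{CoE}. For achievability, each receiver decodes $(K-2)$ messages in succession and then applies the MAC coding theorem. This produces two families of extra rate constraints, which have to be shown redundant.

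The paper contains the following.
\begin{itemize}
\item The block comparison needed for the converse is proved from a one-line identity, with no cross terms to cancel (Lemma \ref{lemma1} in Section \ref{sec3}).
\item The theorem of \cite{AbR} is proved under its original hypotheses and with its cardinality bound (Theorem \ref{thm1} in Section \ref{sec3}). Decoding takes one stage, and each direction of the proof uses just one of the two hypotheses.
\item The Gaussian version is deduced directly (Corollary \ref{cor1} in Section \ref{sec4}). This removes the need for \cite[Lemma 2]{AbR}, whose second part is false.
\end{itemize}

The capacity region is not new, and the devices we use have earlier sources. Replacing one factor of a product channel at a time is known from the tensorization of the less noisy and more capable orders; see \cite[Problem 6.18]{CsK}, \cite{SuR} and \cite[Proposition 16]{PoW}. Our variable $U_t$ is essentially the one in \cite[Lemma 3]{Far}, and telescoping as a substitute for the sum identity appears in \cite{Kra}. Threshold decoding goes back to \cite{Fei,Sha}, and the use of Markov's inequality in such proofs is explained in \cite{LoF}. Leaving an interfering message undetermined is the nonunique decoding of \cite[Ch.~6]{ElK}. Our contribution is the shorter proof obtained by combining these devices.

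\textit{\textbf{Notations:}} For $S\subseteq\{1,\dots,K\}$, we write $X_S=(X_i)_{i\in S}$, and likewise for messages, while $R_S=\sum_{i\in S}R_i$. The complement of $S$ is $-S$, and $-i$ stands for $-\{i\}$. A second subscript $t$ denotes time. The number of values of $Q$ is $|Q|$. Logarithms are to base $2$.

\section{CHANNEL MODEL}
\label{sec2}
The channel $p(y_1,\dots,y_K|x_1,\dots,x_K)$ has finite alphabets and $K\geq2$ users. The messages $W_1,\dots,W_K$ are independent, with $W_i$ uniform on $\lceil 2^{nR_i}\rceil$ values. User-$i$ sends a function $X_i^n$ of $W_i$, and Receiver-$i$ estimates $W_i$ from $Y_i^n$. Let $P_e^{(n)}$ be the probability that some estimate is wrong. A tuple of nonnegative rates is achievable if some sequence of codes has $P_e^{(n)}\to0$. The closure of the set of these tuples is the capacity region $\mathcal C$.

Since the channel is memoryless and has no feedback, every code has the following property.

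\smallskip
\noindent\textbf{(M)} Given the inputs at time $t$, the outputs at time $t$ follow the channel law, independently of the messages and of the outputs at all other times.
\smallskip

For each Receiver-$j$, fix a user $l_j\neq j$, and let $V_j=-\{j,l_j\}$ be the set of the remaining $(K-2)$ interferers. The \emph{strong condition} is
\begin{equation}
\label{strong}
I[X_{l_j};Y_{l_j}|X_{-l_j}]\leq I[X_{l_j};Y_j|X_{-l_j}],
\end{equation}
and the \emph{very strong condition} is
\begin{equation}
\label{vstrong}
I[X_m;Y_m|X_{-m}]\leq I[X_m;Y_j]\quad\text{for all }m\in V_j.
\end{equation}
As in \cite{AbR}, each is required for every $j$ and every product distribution on the inputs.

\section{CAPACITY REGION OF $K$-USER DMIC WITH MIXED STRONG-VERY STRONG INTERFERENCE}
\label{sec3}
We begin with the block comparison. It is the lemma of \cite{CoE}, written in terms of messages.

\begin{lemma}
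\label{lemma1}
Assume the strong condition (\ref{strong}). For every code and every $j$, with $l=l_j$,
\[
H(W_l|W_{-l},Y_j^n)\leq H(W_l|W_{-l},Y_l^n).
\]
\end{lemma}
\begin{IEEEproof}
Turn $Y_l^n$ into $Y_j^n$ one symbol at a time. Step $t$ replaces $Y_{l,t}$ by $Y_{j,t}$ and keeps the rest of the conditioning,
\[
U_t=(W_{-l},\,Y_{j,1},\dots,Y_{j,t-1},\,Y_{l,t+1},\dots,Y_{l,n}).
\]
Given $U_t=u$, all inputs at time $t$ are constant except $X_{l,t}$, which is a function of $W_l$. So by (M), for $k\in\{j,l\}$,
\[
H(W_l|U_t,Y_{k,t})=H(W_l|U_t)-I[X_{l,t};Y_{k,t}|U_t].
\]
An input distribution with at most one nonconstant input is a product distribution. Hence, by (M) again, (\ref{strong}) applies for every $u$, and the subtracted term is at least as large for $k=j$ as for $k=l$. No step increases the conditional entropy.
\end{IEEEproof}

\begin{theorem}[\cite{AbR}]
\label{thm1}
If a $K$-user DMIC satisfies (\ref{strong}) and (\ref{vstrong}), then $\mathcal C$ is the set of nonnegative tuples such that, for every $j$,\footnote{These inequalities are written as strict in \cite{AbR}. We use $\leq$ because $\mathcal C$ is closed by definition.}
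\begin{align}
\label{reg1}
R_j&\leq I[X_j;Y_j|X_{-j},Q]\\
\label{reg2}
R_j+R_{l_j}&\leq I[X_j,X_{l_j};Y_j|X_{V_j},Q]
\end{align}
for a common distribution $p(q)\prod_i p(x_i|q)$ with $|Q|\leq 2K+1$.
\end{theorem}
\begin{IEEEproof}
The $2K$ constraints all read $R_S\leq I[X_S;Y_j|X_{-S},Q]$, with $S=\{j\}$ or $S=\{j,l_j\}$.

\textit{Converse:} Take codes with $P_e^{(n)}\to0$. By Fano's inequality, $H(W_i|Y_i^n)\leq n\epsilon_n$ for all $i$, where $\epsilon_n\to0$. For either choice of $S$, the chain rule and Lemma \ref{lemma1} give
\begin{align*}
H(W_S|W_{-S},Y_j^n)&\leq H(W_j|Y_j^n)+H(W_{l_j}|W_{-l_j},Y_j^n)\\
&\leq 2n\epsilon_n.
\end{align*}
Therefore

{\small
\begin{align}
\nonumber
n(R_S-2\epsilon_n)&\stackrel{(a)}{\leq} I[W_S;Y_j^n|W_{-S}]\\
\nonumber
&\stackrel{(b)}{=}H(Y_j^n|W_{-S})-\sum_{t=1}^nH(Y_{j,t}|X_{S,t},X_{-S,t})\\
\label{conv}
&\stackrel{(c)}{\leq}\sum_{t=1}^n I[X_{S,t};Y_{j,t}|X_{-S,t}],
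\end{align}}%
where $(a)$ uses $H(W_S|W_{-S})\geq nR_S$, $(b)$ uses (M), and $(c)$ uses subadditivity of entropy and the fact that $X_{-S,t}$ is a function of $W_{-S}$.

Let $\Gamma\subset\mathbb R^{2K}$ be the convex hull of the vectors $(I[X_S;Y_j|X_{-S}])_{j,S}$ over all product distributions. These vectors form a continuous image of a compact set, so $\Gamma$ is compact. The inputs at each time are independent, so (\ref{conv}) says that $(R_S-2\epsilon_n)_{j,S}$ lies coordinatewise below a point of $\Gamma$. By compactness, the same holds for $(R_S)_{j,S}$, and then for every tuple in the closure $\mathcal C$. By Carath\'eodory's theorem, a point of $\Gamma$ is a convex combination of at most $2K+1$ of the generating vectors. Letting $Q$ select among them gives (\ref{reg1}) and (\ref{reg2}).

\textit{Achievability:} Take rates and a distribution that satisfy (\ref{reg1}) and (\ref{reg2}). Assign to Receiver-$j$ the following $K$ pairs $(S,T)$, which we call its \emph{tests}:
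\[
(\{j\},-j),\quad(\{j,l_j\},V_j),\quad(\{m\},\emptyset)\ \text{ for }m\in V_j.
\]
Every test satisfies
\begin{equation}
\label{tests}
R_S\leq I[X_S;Y_j|X_T,Q].
\end{equation}
For the first two, this is (\ref{reg1}) and (\ref{reg2}). For the others, it is (\ref{reg1}) for User-$m$ followed by (\ref{vstrong}) averaged over $Q$.

Let $\delta>0$, and give User-$i$ a set of $M_i=\lceil 2^{n(R_i-2\delta)}\rceil$ messages. Draw $Q^n$ i.i.d. from $p(q)$. Given $Q^n$, draw all code symbols $X_{i,t}(w_i)$ independently from $p(x_i|Q_t)$. Say that a message tuple $w=(w_1,\dots,w_K)$ \emph{passes} the test $(S,T)$ of Receiver-$j$ if
\[
L:=\prod_{t=1}^n\frac{p(Y_{j,t}|X_{S,t}(w_S),X_{T,t}(w_T),Q_t)}{p(Y_{j,t}|X_{T,t}(w_T),Q_t)}\geq 2^{n(R_S-\delta)}.
\]
Here $p$ refers to the chosen single-letter distribution, and $0/0=0$. Receiver-$j$ outputs the $j$th coordinate of the first tuple that passes all its tests, or a fixed message if there is none.

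Condition on the transmitted tuple $W$. For $w=W$, the quantity $\frac1n\log L$ is an average of i.i.d. terms with mean $I[X_S;Y_j|X_T,Q]$. By (\ref{tests}) and the law of large numbers, $W$ passes all tests with probability tending to $1$.

If $w_j\neq W_j$, then Receiver-$j$ has a test for which \emph{$w$ is wrong at every index of $S$ and right at every index of $T$}. Indeed, if $w$ is wrong at some $m\in V_j$, take $(\{m\},\emptyset)$. Otherwise, its set of wrong indices is $\{j\}$ or $\{j,l_j\}$.

Now fix a test, put $w_T=W_T$, and let $w_S$ be wrong at every index. Given $Q^n$, the codewords $X_S^n(w_S)$ are independent of $(X_T^n(W_T),Y_j^n)$. Since $X_S$ and $X_T$ are independent given $Q$,
\[
\sum_{x_S}p(x_S|q)\,p(y_j|x_S,x_T,q)=p(y_j|x_T,q),
\]
and so $\mathbb E[L]=1$. By Markov's inequality, the test is passed with probability at most $2^{-n(R_S-\delta)}$. The test involves only $(w_S,w_T)$, and there are $\prod_{i\in S}(M_i-1)\leq 2^{n(R_S-2\delta)}$ choices of $w_S$. A union bound over these choices and over all $K^2$ tests gives
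\[
\mathbb E[P_e^{(n)}]\leq o(1)+K^2\,2^{-n\delta}.
\]
Some realization of $Q^n$ and the codebooks does at least this well. Thus the rates $\max\{R_i-2\delta,0\}$ are achievable, and we let $\delta\to0$.
\end{IEEEproof}

For $K=3$, the choices $(l_1,l_2,l_3)=(2,3,1)$ and $(2,1,1)$ give Theorems 1 and 2 of \cite{AbR}. For $K=2$, condition (\ref{vstrong}) is empty and we obtain the region of \cite{CoE}.

\section{CAPACITY REGION OF $K$-USER GIC WITH MIXED STRONG-VERY STRONG INTERFERENCE}
\label{sec4}
Now let
\[
Y_j=\sum_{i=1}^K h_{ij}X_i+N_j,
\]
with $h_{ij}\in\mathbb C$, $h_{ii}=1$, and circularly symmetric noise $N_j\sim\mathcal{CN}(0,1)$ that is independent over time and independent of the messages. Every codeword of User-$i$ must have average power at most $P_i$. For $K=3$, the next statement is the Gaussian result of \cite[Section IV]{AbR}; see \cite{ChS} for the real channel.

\begin{corollary}
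\label{cor1}
Suppose that, for every $j$, we have $|h_{l_jj}|\geq1$ and
\begin{equation}
\label{gvs}
|h_{mj}|^2\geq 1+\sum_{i\neq m}|h_{ij}|^2P_i\quad\text{for all }m\in V_j.
\end{equation}
Then the capacity region is the set of nonnegative tuples such that, for every $j$,
\begin{align*}
R_j&\leq\log(1+P_j)\\
R_j+R_{l_j}&\leq\log(1+P_j+|h_{l_jj}|^2P_{l_j}).
\end{align*}
\end{corollary}
\begin{IEEEproof}
\textit{Converse:} Put $l=l_j$. Given $X_{-l}$, the outputs $Y_l$ and $Y_j$ are equivalent to $X_l+N_l$ and $X_l+N_j/h_{lj}$, respectively. As $|h_{lj}|\geq1$, the first can be simulated by adding independent noise to the second, so (\ref{strong}) holds by data processing. The proofs of Lemma \ref{lemma1} and (\ref{conv}) therefore apply, with differential entropies for the outputs. The inputs are independent, and the Gaussian law maximizes entropy at a given variance. Hence the $t$th term of (\ref{conv}) is at most
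\[
\log\Big(1+\sum_{i\in S}|h_{ij}|^2\,\mathbb E|X_{i,t}|^2\Big).
\]
Concavity of the logarithm and the power constraints give the stated bounds.

\textit{Achievability:} The random coding argument used (\ref{vstrong}) only for the distribution from which the code was drawn. Take $Q$ constant and independent $X_i\sim\mathcal{CN}(0,\theta P_i)$, with $0<\theta<1$. By (\ref{gvs}), for $m\in V_j$,
\begin{align*}
I[X_m;Y_j]&=\log\Big(1+\frac{\theta|h_{mj}|^2P_m}{1+\theta\sum_{i\neq m}|h_{ij}|^2P_i}\Big)\\
&\geq\log(1+\theta P_m)=I[X_m;Y_m|X_{-m}].
\end{align*}
So the argument applies, with densities in place of probabilities. The logarithms of the ratios are quadratic in Gaussian variables, hence integrable. Let an encoder send zeros whenever its codeword violates the power constraint. By the law of large numbers, this adds $o(1)$ to the expected error probability. We obtain the stated region with $\theta P_i$ in place of $P_i$, and we let $\theta\to1$.
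\end{IEEEproof}

\section{DISCUSSION}
\label{sec5}
The proof separates the roles of the two hypotheses. For a DMIC, the region (\ref{reg1})--(\ref{reg2}) is an outer bound under (\ref{strong}) alone and an inner bound under (\ref{vstrong}) alone. The scheme of \cite{AbR} also needs (\ref{strong}) for achievability, because its Receiver-$j$ must recover $W_{l_j}$. Here a tuple that is wrong only at $l_j$ causes no error, so it needs no test.

In \cite{AbR}, the Gaussian case is reached through the second part of Lemma 2 there. It asserts that the very strong condition for Gaussian inputs implies the same condition for all product inputs. The two conditions are in fact different, as observed in \cite{XCC}, and the following example shows that the implication fails.

Take two users with $h_{12}=5$, $P_1=1$ and $P_2=24$. Gaussian inputs give $I[X_1;Y_2]=I[X_1;Y_1|X_2]=1$. Now take $X_1=\pm a$ and $X_2=\pm5a$ with independent fair signs and $a^2=24/25$, which respects both power constraints. Then
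\[
I[X_1;Y_2]\leq I[X_1;5X_1+X_2]=\tfrac12.
\]
The sign of $\mathrm{Re}(X_1+N_1)$ differs from that of $X_1$ with probability $\frac12\mathrm{erfc}(a)<0.1$, so Fano's inequality gives $I[X_1;Y_1|X_2]>0.53$. Corollary \ref{cor1} does not use the implication, and so the Gaussian capacity regions stated in \cite{AbR} remain valid.

\begin{thebibliography}{99}

\bibitem{AbR}
G.~Abhinav and B.~S. Rajan, ``Capacity region of $K$-user discrete memoryless interference channels with a mixed strong-very strong interference,'' arXiv:1102.3140, 2011.

\bibitem{Car}
A.~B. Carleial, ``A case where interference does not reduce capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, pp.~569--570, 1975.

\bibitem{Sato}
H.~Sato, ``The capacity of the Gaussian interference channel under strong interference,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, pp.~786--788, 1981.

\bibitem{HaK}
T.~S. Han and K.~Kobayashi, ``A new achievable rate region for the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, pp.~49--60, 1981.

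\bibitem{CoE}
M.~H.~M. Costa and A.~El Gamal, ``The capacity region of the discrete memoryless interference channel with strong interference,'' \emph{IEEE Trans. Inf. Theory}, vol.~33, pp.~710--711, 1987.

\bibitem{ChS}
A.~Chaaban and A.~Sezgin, ``The capacity region of the 3-user Gaussian interference channel with mixed strong-very strong interference,'' arXiv:1010.4911, 2010.

\bibitem{Far}
R.~K. Farsani, ``The $K$-user interference channel: Strong interference regime,'' arXiv:1207.3045, 2012.

\bibitem{CsK}
I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ. Press, 2011.

\bibitem{SuR}
D.~Sutter and J.~M. Renes, ``Universal polar codes for more capable and less noisy channels and sources,'' arXiv:1312.5990, 2013.

\bibitem{PoW}
Y.~Polyanskiy and Y.~Wu, ``Strong data-processing inequalities for channels and Bayesian networks,'' arXiv:1508.06025, 2015.

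\bibitem{Kra}
G.~Kramer, ``Teaching IT: An identity for the Gelfand-Pinsker converse,'' \emph{IEEE Inf. Theory Society Newsletter}, Dec. 2011.

\bibitem{Fei}
A.~Feinstein, ``A new basic theorem of information theory,'' \emph{IRE Trans. Inf. Theory}, vol.~4, pp.~2--22, 1954.

\bibitem{Sha}
C.~E. Shannon, ``Certain results in coding theory for noisy channels,'' \emph{Information and Control}, vol.~1, pp.~6--25, 1957.

\bibitem{LoF}
Y.~Lomnitz and M.~Feder, ``A simpler derivation of the coding theorem,'' arXiv:1205.1389, 2012.

\bibitem{ElK}
A.~El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.

\bibitem{XCC}
J.~Xu, H.~Chen and B.~Chen, ``New observations on interference channels under strong and very strong interference,'' in \emph{Proc. IEEE GLOBECOM}, 2010.

\end{thebibliography}
\end{document}
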